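# Learning the Size of a Diffusion on an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baek et al. (2020) showed that unbiased estimation of the population size $N$ of a Bass or SIR diffusion from counts requires order $N^{2/3}$ cases, even when mixing is known to be homogeneous. This paper studies the problem when the diffusion runs on an unknown network and the contacts made by the cases are recorded. No model for the network is assumed. On every undirected weighted network with spectral gap $g$, and from every seed, the first $N^{1-c\sqrt g/\log(2/g)}$ cases determine $N$ up to a vanishing relative error. This is nearly sharp: for small $g$, no estimator succeeds on all such networks from $N^{1-C\sqrt g}$ cases. On dense networks, which include age-structured models with unknown groups and mixing rates, the threshold is exactly of order $\sqrt N$. When all pairwise contact rates are small, the same data forecast the final size of a major SIR outbreak.

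## 1. Introduction

The Bass model of product adoption (Bass 1969) and the SIR model of an epidemic (Kermack and McKendrick 1927) are used to predict how many people a diffusion will reach. Baek et al. (2020) located the difficulty of this prediction in one parameter, the size $N$ of the population at risk. They proved that an unbiased estimator needs order $N^{2/3}$ observations to learn it, and they called for methods and data that can get around this bound.

That analysis grants the forecaster exact knowledge of how people mix. A real diffusion runs on a network that is unknown, possibly sparse, and full of short cycles. Its early cases are a biased sample, clustered around the seed. A slowdown, or a contact between two cases, may reflect the exhaustion of a small community and say nothing about $N$. This raises a more basic question: *can the size of a diffusion be learned early without a model of the network?*

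We show that it can. Our data are the *contact log*, which records who contacted whom and when, including contacts with people who are already cases. Contact tracing and referral programs produce records of this kind. Our only structural assumption is that contact rates are symmetric and have a spectral gap $g$, relative to the largest individual contact rate.

Our main result is that after $m$ cases one knows $\min\{N,m^{1+\epsilon}\}$ up to a vanishing relative error, where $\epsilon$ is of order $\sqrt g/\log(2/g)$. Thus $N$ is learned while a polynomially small fraction of the population has been reached. A lower bound for all estimators shows that $\epsilon$ cannot exceed a constant multiple of $\sqrt g$. On dense networks the same method needs only order $\sqrt N$ cases, which is optimal. In the Bass model, $N$ is the eventual number of adopters. In the SIR model the final size also depends on the network, and we forecast it when pairwise rates are small.

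| Network | Data | Cases needed to learn $N$ |
|---|---|---|
| Homogeneous, known (Baek et al.) | Counts | $\Omega(N^{2/3})$, for unbiased estimators |
| Dense with a spectral gap, unknown | Contact log | $\Theta(N^{1/2})$ |
| Arbitrary with spectral gap $g$, unknown | Contact log | $N^{1-\tilde\Theta(\sqrt g)}$ |

The proof turns the randomness of the diffusion to the observer's advantage. A few chains of contacts happen to be very fast, and they travel far ahead of the other cases. Suitably weighted, these chains imitate a random walk. The main difficulty is that the chains overlap, and that they create the very cases from which later chains start.

### 1.1. Related Literature

**Limits of early forecasting.** The closest work is Baek et al. (2020). Melikechi et al. (2021) and Case et al. (2023) study practical identifiability in homogeneous SIR models. The preprint *Finite Demand Waves* (arXiv:2612.43850) gives a two-point lower bound for the total volume in a parametric demand model. The scales $N^{1/2}$ and $N^{2/3}$ also govern branching approximations to homogeneous epidemics (Ball and Donnelly 1995, Barbour and Utev 2004).

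**Learning the size of a network.** Katzir et al. (2011) and Ben-Hamou et al. (2017) estimate the size of a graph from collisions or intersections of random walks. Their algorithms run walks for as long as they need and see the degree of each vertex visited. Alimohammadi et al. (2021) predict the *fraction* infected on an expander by querying the neighborhoods of uniformly random vertices. Our observer makes no queries, sees no degrees, and has no uniform sample. Estimators for referral surveys rely on a sampling approximation (Handcock et al. 2014) or a random graph model (Crawford et al. 2018). Hall (2026) uses transmission links to estimate the number already infected. We know of no earlier guarantee for learning $N$ from one passively observed diffusion on an arbitrary expander.

**Inference from cascades.** Other work recovers edges (Abrahao et al. 2013), high-degree vertices (Mossel and Sridhar 2024), or transmission rates (Clum and Mixon 2020).

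**Methods.** Our estimator is a form of capture–recapture. It uses the nearly exponential hitting times of small sets in reversible chains (Aldous and Brown 1992). It also uses Chebyshev polynomials, which are standard in eigenvalue computation and in estimating unseen populations (Wu and Yang 2019). The final-size proof uses the construction of Sellke (1983), a covering argument in the manner of Basak and Mukherjee (2017), and a quantitative form of the uniqueness argument of Bollobás et al. (2007).

## 2. Model

### 2.1. Stochastic Diffusion on a Network

Let $V$ be the set of the $N$ people who can be infected. A *network* is a symmetric matrix $W=(w_{uv})_{u,v\in V}$ of non-negative contact rates with zero diagonal. Write
$$d_v=\sum_u w_{vu},\qquad w_{\max}=\max_{u,v}w_{uv},\qquad L=\operatorname{diag}(d_v)-W .$$
The *spectral gap* is the second smallest eigenvalue of $L$.

Each person $v$ has a *mark* $\omega_v$. It consists of an infectious period $T_v\sim\mathrm{Exp}(\gamma)$ and, for each $u$, a Poisson process $\xi_{vu}$ of rate $w_{vu}$ on $(0,\infty)$. Each person also has an innovation time with law $\mathrm{Exp}(p)$. All these variables are independent, and $\mathrm{Exp}(0)$ means $+\infty$.

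An arbitrary seed is infected at time $0$. A person $v$ infected at time $t$ contacts $u$ at time $t+s$ for every point $s\le T_v$ of $\xi_{vu}$, and recovers at time $t+T_v$. A susceptible person becomes infected when first contacted or at their innovation time, whichever is earlier.

Let $v_1,v_2,\dots,v_Z$ be the cases in order of infection, so that $Z$ is the final size. Let $t_k$ be the time of the $k$th case, with $t_k=\infty$ for $k>Z$. List the people who are never infected as $v_{Z+1},\dots,v_N$, following a fixed order of $V$. Put $S_k=\{v_1,\dots,v_k\}$ and $S_0=\emptyset$.

### 2.2. Bass Model ($\gamma=0$) and SIR Model ($p=0$)

When $\gamma=0$ the cases are adopters, and $Z=N$ on a connected network. When $p=0$ and $\gamma>0$ the process is the Markov SIR epidemic. The choice $w_{uv}=\beta/N$ for $u\ne v$ gives the stochastic model of Baek et al., with spectral gap $\beta$.

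## 3. Limits to Learning from Contacts

**Observations.** On the event $Z\ge m$, the log $O_m$ lists all infections, recoveries and contacts up to time $t_m$. It gives the time of each event and the people involved, who are labeled by their order of infection. Every recipient of a contact is a case, so the log mentions only $m$ people.

**Evaluation metric.** We write $\mathrm{Err}(\hat x,x)=|\hat x/x-1|$. Estimators may be biased.

**Assumption 3.1.** We have $\max_v d_v\le1$, $\gamma\le1$ and $pN\le1$. The spectral gap is at least a known number $g\in(0,1]$.

The first three conditions fix the unit of time. The observer need not know $W$, $\gamma$ or $p$. Throughout, put
$$h=\frac g6,\qquad \delta_g=\frac{\sqrt h}{8},\qquad \epsilon=\frac{\delta_g}{2\log(48/\sqrt{\delta_g})}.$$
Thus $\epsilon$ is of order $\sqrt g/\log(2/g)$, and $\epsilon<1/200$. We have not optimized constants. The following is our main theorem.

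**Theorem 3.2.** *There is an estimator $\hat N_m$, depending only on $g$ and $O_m$, such that under Assumption 3.1, for every network, every seed and every $m$,*
$$\Pr\Big(Z\ge m,\ \mathrm{Err}\big(\hat N_m,\min\{N,m^{1+\epsilon}\}\big)>m^{-\epsilon/2}\Big)\le C_g\,m^{-\epsilon/2},$$
*where $C_g$ depends only on $g$.*

In particular, $\hat N_m$ is consistent for $N$ once $m\ge N^{1/(1+\epsilon)}$. The observer can also tell when the estimate is reliable. For large $m$, a value below $m^{1+\epsilon}/2$ is an accurate estimate of $N$, while a larger value certifies that $N\ge m^{1+\epsilon}/3$.

The exponent is optimal up to a factor of order $\log(2/g)$.

**Theorem 3.3.** *Fix $g\le1/49$, $\gamma\le1/12$ and $p=0$. For all large $m$ and every estimator $\hat N_m$ based on $O_m$, there are a seed and a network satisfying Assumption 3.1, with $N\le m^{1+260\sqrt g}$, such that*
$$\Pr\big(Z\ge m,\ \mathrm{Err}(\hat N_m,N)\ge1/3\big)\ge1/5 .$$

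Theorem 3.2 is proved in Section 4. The remaining results are proved in the appendices.

### 3.1. Time to Learn

A polynomial saving in cases gives a warning time of order $\log N$.

**Proposition 3.4.** *Fix $g$ and $\alpha,\eta\in(0,1)$. Let $m=\lceil N^\alpha\rceil$, and let $N\to\infty$ under Assumption 3.1. Then*
$$\Pr\big(Z\ge m,\ t_{\lceil\eta N\rceil}-t_m\le(1-\alpha)\log N-\log\log N\big)\to0 .$$
*In the Bass model, moreover, $t_m/t_{\lceil N/2\rceil}\le1-(1-\alpha)g/2+o_P(1)$.*

Taking $\alpha=1/(1+\epsilon)$, the market size is known while a constant fraction of the time to half adoption still remains.

### 3.2. Dense Networks

**Assumption 3.5.** Assumption 3.1 holds, and $w_{\max}\le K/N$ for a known constant $K$.

This covers age-structured models with fixed group proportions and a connected, reciprocal mixing matrix. The number of groups, their sizes, the matrix, and the group of each case may all be unknown.

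**Theorem 3.6.**

*(a) For all $g$, $K$ and $\eta>0$, there are a constant $B$ and an estimator such that, under Assumption 3.5 and for $m\ge B\sqrt N$,*
$$\Pr\big(Z\ge m,\ \mathrm{Err}(\hat N_m,N)>\eta\big)\le\eta .$$

*(b) Let $p=0$ and $\gamma<1$. Consider the complete networks on $N$ and on $2N$ people, with equal weights and $d_v=1$. On one of the two, any given estimator satisfies $\Pr(Z\ge m,\ \mathrm{Err}\ge1/3)\ge(1-\gamma)/2-m^2/N$.*

Part (b) is the birthday bound. Part (a) shows that ignorance of the mixing structure costs only a constant factor.

### 3.3. Forecasting the Final Size of an Epidemic

**Theorem 3.7.** *Let $p=0$, let $\gamma\in(0,1]$ be fixed and known, and fix $\eta\in(0,1)$. Consider networks satisfying Assumption 3.1 with $g$ fixed, $N\to\infty$ and $\sum_{u,v}w_{uv}^2=o(N)$. Suppose that either*

*(i) $m^{1+\epsilon}\ge N$, or*

*(ii) Assumption 3.5 holds with $K$ fixed, and $m/\sqrt N\to\infty$.*

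*In each case there is a forecast $\hat Z_m$, depending only on $O_m$ and the fixed constants, such that*
$$\limsup_{N\to\infty}\ \Pr\big(Z\ge\max\{m,\eta N\},\ \mathrm{Err}(\hat Z_m,Z)>\eta\big)\le\eta .$$

The condition on the weights holds whenever $w_{\max}\to0$, however slowly. As in classical final-size theorems, the forecast gives the size of a major outbreak if one occurs.

## 4. Proof of Theorem 3.2

We first express $N$ through two functionals of a random walk. We then show that the log estimates certain weighted sums over trees, and that both functionals are combinations of such sums.

Fix a window length $\delta\in(0,1]$ and integers $\ell\ge1$ and $1\le n\le N/2$. Put
$$\sigma=e^{-\gamma\delta},\qquad P=I-\tfrac\sigma2L,\qquad \mu=n\min\{1,nw_{\max}\},\qquad \theta=2e^{-\ell\sqrt h}.$$
The matrix $P$ is symmetric and stochastic. Since $0\preceq L\preceq2I$ and $\sigma>1/3$, its eigenvalues lie in $[0,1]$, and all but the largest are at most $1-h$.

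### 4.1. A Spectral Formula for $N$

Let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$, and define
$$q(x)=\sum_{j=0}^\ell q_jx^j=\frac{\mathcal T_\ell(x/(1-h))}{\mathcal T_\ell(1/(1-h))}.$$
Then $q(1)=1$ and $|q|\le1$ on $[-1,1]$. Moreover,
$$|q'|\le\ell^2\ \text{ on }[-1,1],\qquad |q|\le\theta\ \text{ on }[0,1-h],\qquad \sum_j|q_j|\le3^\ell. \tag{1}$$
The first bound is Markov's inequality for polynomials. The second follows from $\mathcal T_\ell(\cosh s)=\cosh(\ell s)$ and $1/(1-h)\ge\cosh\sqrt h$. For the third, the three-term recurrence bounds the absolute coefficient sum of $\mathcal T_\ell$ by $(1+\sqrt2)^\ell$, and $(1+\sqrt2)/(1-h)\le3$.

Let $Q$ be the restriction of $P$ to $V\setminus S_n$, and let $\mathbf 1$ be the all-ones vector on that set. Define
$$b=(I-Q)\mathbf 1,\qquad c_1=\langle b,q(Q)\mathbf 1\rangle,\qquad c_2=\langle b,q(Q)b\rangle .$$
The next lemma shows that $c_1^2/c_2$ is close to $N$ when $\theta$ and $n/N$ are small enough.

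**Lemma 4.1.** *For every value of $S_n$, there are numbers $\rho$ and $A$ such that*
$$\frac{hn}N\le\rho\le\frac nN,\qquad 0\le1-\frac AN\le\Big(\ell^2+\frac1h\Big)\frac nN,$$
$$|c_1-A\rho|\le\theta n,\qquad |c_2-A\rho^2|\le\theta\mu .$$

*Proof.* We have $b(u)=\frac\sigma2\sum_{v\in S_n}w_{uv}$. Hence $\langle\mathbf 1,b\rangle\le n/2$ and $\|b\|^2\le\mu$.

Let $1-\rho$ be the largest eigenvalue of $Q$, with unit eigenvector $\phi$. By Cauchy interlacing, the other eigenvalues lie in $[0,1-h]$. The Rayleigh quotient of $\mathbf 1$ gives $\rho\le\langle\mathbf 1,b\rangle/(N-n)\le n/N$. Extending $\phi$ by zero and using the gap of $P$ gives
$$\rho=\langle\phi,(I-P)\phi\rangle\ge h\big(1-\langle\phi,\mathbf 1\rangle^2/N\big)\ge hn/N,$$
because $\langle\phi,\mathbf 1\rangle^2\le N-n$.

Let $\chi=\mathbf 1-\langle\phi,\mathbf 1\rangle\phi$. Then $h\|\chi\|^2\le\langle\mathbf 1,(I-Q)\mathbf 1\rangle\le n/2$, and so
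$$\|\chi\|^2\le\frac n{2h},\qquad \langle\phi,\mathbf 1\rangle^2=N-n-\|\chi\|^2\ge N-\frac nh. \tag{2}$$
Put $A=\langle\phi,\mathbf 1\rangle^2q(1-\rho)$. The bound on $A$ follows from (2) and $1-\ell^2\rho\le q(1-\rho)\le1$.

Finally, expand $c_1$ and $c_2$ in the eigenvectors of $Q$. The terms from $\phi$ are $A\rho$ and $A\rho^2$. By (1), the other terms contribute at most $\theta\langle\mathbf 1,b\rangle$ and $\theta\|b\|^2$ in absolute value. $\square$

### 4.2. What Fast Chains Measure

A *pattern* with $r$ edges is a sequence $\pi(1),\dots,\pi(r)$ of integers with $0\le\pi(i)<i$. It describes a tree on $\{0,\dots,r\}$ in which $\pi(i)$ is the parent of $i$. For a tuple $x=(x_0,\dots,x_r)\in V^{r+1}$, with repetitions allowed, put
$$w(x)=\prod_{i=1}^rw_{x_{\pi(i)}x_i}.$$
We call the people $x_{\pi(1)},\dots,x_{\pi(r)}$ the *senders* of $x$. Summing over leaves one at a time, and using symmetry and $d_v\le1$, gives
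$$\sum_{x:\,x_j=v}w(x)\le1\qquad\text{for every index }j\text{ and every }v\in V. \tag{3}$$

To estimate $w(x)$, divide the time after each person's infection into windows of length $\delta$. Define
$$X_\nu(v,u)=\delta^{-1}\,\xi_{vu}\big(((\nu-1)\delta,\nu\delta]\big)\,1\{T_v\ge\nu\delta\},\qquad \hat w(x)=\prod_{i=1}^rX_{\nu_i}(x_{\pi(i)},x_i),$$
where $\nu_i=\#\{1\le j\le i:x_{\pi(j)}=x_{\pi(i)}\}$. Each use of a sender thus reads that sender's next window. A sender used $k$ times must stay infectious for time $k\delta$, which has probability $\sigma^k$. Counts in disjoint windows are independent. Therefore, for a fixed tuple,
$$\mathbb E\,\hat w(x)=\sigma^rw(x). \tag{4}$$

For $k\le n$, let $\mathcal A_k$ be the set of tuples with $x_0=v_k$ that satisfy a fixed list of conditions. Each condition requires some $x_i$ to lie inside or outside $S_k$ or $S_{k-1}$. Suppose the conditions force all senders to lie outside $S_{k-1}$. We then call
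$$y=\sigma^r\sum_{k\le n}\sum_{x\in\mathcal A_k}w(x)$$
an *admissible sum*. Its estimate is
$$Y=\sum_{k\le n}\sum_{x\in\mathcal A_k}\hat w(x).$$

**Lemma 4.2.** *On the event $Z\ge n$, the estimate $Y$ is a function of the log up to time $t_n+r\delta$. If $\sum_k\sum_{x\in\mathcal A_k}w(x)\le\mu_0$ always holds, then*
$$\mathbb E(Y-y)^2\le(16/\delta)^r\mu_0 .$$

By (3), one may always take $\mu_0=n$.

*Proof.* The case $r=0$ is trivial, so let $r\ge1$.

*Step 1: timing.* Let $x\in\mathcal A_k$. We show by induction that if the first $i$ factors of $\hat w(x)$ are nonzero, then $x_i$ is a case by time $t_k+i\delta$.

Suppose the first $i-1$ factors are nonzero, and let $j$ be the first index with $x_j=x_{\pi(i)}$. This person is a case by time $t_k+j\delta$. Every edge with this sender has index greater than $j$, so $\nu_i\le i-j$. The window of the $i$th factor therefore closes by time $t_k+i\delta$. If that factor is nonzero, $x_i$ has been contacted by then.

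It follows that all nonzero terms of $Y$ can be read from the log up to time $t_n+r\delta$.

*Step 2: revealing the marks.* Let $\mathcal F_k$ be generated by the innovation times, by $v_1,\dots,v_k$, and by the marks of $v_1,\dots,v_{k-1}$. Let $\mathcal F_{N+1}$ be generated by all the variables, and write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$.

The identity of $v_k$ is determined by the innovation times and by the earlier people and their marks. Hence, given $\mathcal F_k$, the marks outside $S_{k-1}$ are independent and have their original laws. The set $\mathcal A_k$ is $\mathcal F_k$-measurable, so (4) gives
$$y=\sum_{k\le n}\mathbb E_k\sum_{x\in\mathcal A_k}\hat w(x).$$

Each $\hat w(x)$ is a product of functions of its senders' marks. Its conditional expectation is therefore unchanged when the mark of a non-sender is revealed. It follows that
$$Y-y=\sum_{j=1}^N(\mathbb E_{j+1}-\mathbb E_j)U_j,\qquad U_j=\sum_{k\le\min(j,n)}\ \sum_{\substack{x\in\mathcal A_k\\ v_j\text{ is a sender of }x}}\hat w(x).$$
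Martingale differences are orthogonal, so $\mathbb E(Y-y)^2\le\mathbb E\sum_jU_j^2$.

A pair $x\in\mathcal A_k$, $x'\in\mathcal A_{k'}$ contributes to $\sum_jU_j^2$ only if the two tuples share a sender, and then at most $r$ times. At the cost of a factor $2$ we may assume $k\le k'$. The senders of $x'$ then also lie outside $S_{k-1}$. The sets $\mathcal A_{k'}$ are disjoint, so
$$\sum_jU_j^2\le2r\sum_{k\le n}\sum_{x\in\mathcal A_k}\sum_{x'}\hat w(x)\hat w(x'). \tag{5}$$
Here $x'$ runs over *all* tuples that share an entry with $x$ and have no sender in $S_{k-1}$. This index set is $\mathcal F_k$-measurable, and the summands use only unrevealed marks. After conditioning on $\mathcal F_k$, we may therefore treat $x$ and $x'$ as fixed.

*Step 3: overlapping tuples.* Drop the indicators $1\{T_v\ge\nu\delta\}$, which only increases the product. The distinct factors are then independent, and a factor with mean $w$ has second moment $w(w+1/\delta)$. Hence
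$$\mathbb E[\hat w(x)\hat w(x')]\le w(x)\prod_{i=1}^r\big(w_{x'_{\pi(i)}x'_i}+J_i/\delta\big),$$
where $J_i$ indicates that the $i$th factor of $\hat w(x')$ also occurs in $\hat w(x)$.

The tuple $x$ uses each window of each sender at most once. So, given $x'_0,\dots,x'_{i-1}$, at most one value of $x'_i$ has $J_i=1$. The sum of the $i$th factor over $x'_i$ is thus at most $2/\delta$.

Let $j$ be the first index for which $x'_j$ is an entry of $x$. There are at most $(r+1)^2$ choices of $(j,x'_j)$, and $J_i=0$ for all $i\le j$. Sum over $x'_r,\dots,x'_{j+1}$ in that order, and then apply (3) to the first $j$ edges. This gives
$$\sum_{x'}\mathbb E[\hat w(x)\hat w(x')]\le(r+1)^2(2/\delta)^r\,w(x).$$
Substitute this into (5) and use $2r(r+1)^2\le8^r$. $\square$

### 4.3. Estimating the Spectral Formula

The quantities $c_1$ and $c_2$ involve walks through the part of the network that is still uninfected at time $t_n$. We reach them by counting the complementary walks, rooting each one at its earliest case. Put $\Gamma=(48/\sqrt\delta)^{\ell+2}$.

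**Lemma 4.3.** *There are random variables $\hat c_1$ and $\hat c_2$ such that*
$$\mathbb E(\hat c_1-c_1)^2\le\Gamma^2n,\qquad \mathbb E(\hat c_2-c_2)^2\le\Gamma^2\mu .$$
*On the event $Z\ge n$, they are computable from $g,\delta,\ell,n$ and the log up to time $t_n+(\ell+2)\delta$.*

*Proof.* Give a sequence $(u_0,\dots,u_j)$ the weight $\prod_iP(u_{i-1},u_i)$. These weights sum to $N$. The sequences that meet $S_n$ have total weight
$$H_j=N-\langle\mathbf 1,Q^j\mathbf 1\rangle .$$
Group them by the smallest $k$ for which $v_k$ occurs, and by the first index $i$ with $u_i=v_k$. Since $P$ is symmetric, the weight of the group $(k,i)$ is the success probability of the following trial, with $v_1,\dots,v_k$ held fixed:

1. Run a $P$-walk of $i$ steps from $v_k$. It must not land in $S_k$.
2. Then run an independent $P$-walk of $j-i$ steps from $v_k$. It must not land in $S_{k-1}$.

Stop the trial at its first failure. If $i\ge1$, it may fail because the very first step stays at $v_k$, which has probability $1-\sigma d_{v_k}/2$. Every other failure is a move along an edge into $S_k$. Let $G_j$ be the probability of a failure of this second kind, summed over $k\le n$ and $0\le i\le j$. Then
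$$H_j=n+jG_*-G_j,\qquad G_*=\frac\sigma2\sum_{k\le n}d_{v_k}.$$
Taking first and second differences in $j$ yields
$$c_1=G_*-\sum_{j=0}^\ell q_j(G_{j+1}-G_j),\qquad c_2=\sum_{j=0}^\ell q_j(G_{j+2}-2G_{j+1}+G_j). \tag{6}$$

We now expand $G_j$. Fix $i$ and the position $s\le j$ of the failing step. That step has weight $\frac\sigma2w_{uu'}$. In each of the $s-1$ earlier steps, substitute
$$P(u,u')=1\{u'=u\}+\tfrac\sigma2\,w_{uu'}-\tfrac\sigma2\,1\{u'=u\}\sum_zw_{uz}. \tag{7}$$
The first term adds no edge. The second adds an edge leading to the new position. The third attaches an unconstrained leaf to the current position.

After summation over $k$, each choice of terms gives $\pm2^{-r}$ times an admissible sum with $r\le j$ edges. The sum is admissible because every sender is a position occupied before the failure, and so lies outside $S_{k-1}$. The last entry of each tuple lies in $S_k$. Summing over that entry first and then using (3) shows that we may take $\mu_0=\mu$. The absolute values of all the coefficients sum to at most $(j+1)\sum_{s=1}^j2^{s-2}\le4^j$.

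Define $\hat G_j$ by replacing each admissible sum with its estimate. The coefficients do not involve $\gamma$. By Lemma 4.2 and Minkowski's inequality, the root mean square error of $\hat G_j$ is at most $(16/\sqrt\delta)^j\sqrt\mu$. Likewise, $G_*$ is half an admissible sum with one edge, and its estimate has root mean square error at most $2\sqrt{n/\delta}$.

Define $\hat c_1$ and $\hat c_2$ by substituting these estimates into (6). The stated bounds follow from $\sum_j|q_j|\le3^\ell$. $\square$

It remains to control the number of cases that occur while we wait for the chains.

**Lemma 4.4.** *For all $n,m\ge1$ and $s\ge0$, we have $\Pr(Z\ge n,\ t_m\le t_n+s)\le(n+1)e^s/m$.*

*Proof.* When there are $k$ cases, new ones arrive at rate at most $k+pN\le k+1$. By the strong Markov property and Gronwall's inequality, the expected number of cases at time $t_n+s$, given $Z\ge n$, is at most $(n+1)e^s$. Apply Markov's inequality. $\square$

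### 4.4. Choice of Parameters

We may assume that $m\le N$ and that $m$ is large in terms of $g$. Implied constants depend only on $g$. Take
$$\delta=\delta_g,\qquad \ell=\Big\lfloor\frac{\log m}{4\log(48/\sqrt\delta)}\Big\rfloor,\qquad n=\lfloor m^{1-\epsilon}\rfloor,\qquad M=m^{1+\epsilon}.$$
Then $e^{\ell\delta}=\Theta(m^{\epsilon/2})$, $\theta=2e^{-8\ell\delta}=O(m^{-4\epsilon})$ and $\Gamma=O(m^{1/4})$. Define the estimator by
$$\frac1{\hat N_m}=\max\Big\{\frac{\hat c_2}{\hat c_1^{\,2}},\ \frac1M\Big\}.$$
If $\hat c_1=0$ or $t_m\le t_n+(\ell+2)\delta$, set $\hat N_m=M$ instead.

By Lemma 4.4, the probability that $Z\ge m$ and $t_m\le t_n+(\ell+2)\delta$ is $O(m^{-\epsilon/2})$. By Lemma 4.3 and Chebyshev's inequality, both errors $|\hat c_i-c_i|$ are at most $nm^{-4\epsilon}$, except with probability $O(m^{-1/2+9\epsilon})$. Exclude these two events.

Lemma 4.1 gives $A/N=1+O(m^{-\epsilon}\log^2m)$ and $A\rho\ge hn/2$. It also gives
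$$\hat c_1=A\rho\,\big(1+O(m^{-4\epsilon})\big),\qquad \hat c_2=A\rho^2+O(nm^{-4\epsilon}).$$
Therefore
$$\frac{\hat c_2}{\hat c_1^{\,2}}=\frac{1+O(m^{-\epsilon}\log^2m)}N+O\Big(\frac{m^{-2\epsilon}}M\Big).$$
The map $x\mapsto\max\{x,1/M\}$ is $1$-Lipschitz. Hence $1/\hat N_m$ equals $\max\{1/N,1/M\}$ up to a factor $1+O(m^{-\epsilon}\log^2m)$. This proves Theorem 3.2. $\square$

## 5. Conclusion

One passively observed diffusion reveals the size of any network with a spectral gap while it has reached only a polynomially small part of that network. With homogeneous mixing and counts, the bound of Baek et al. limits $m$ cases to populations of size about $m^{3/2}$. A contact log extends this range to $m^2$ on unknown dense networks. On arbitrary networks with gap $g$, the range is $m^{1+\tilde\Theta(\sqrt g)}$.

Several limitations remain. Our upper and lower exponents differ by a logarithmic factor in $g$, and the explicit $\epsilon$ is too small to matter at realistic population sizes. We assume that every case is reported. The SIR forecast requires small pairwise rates and concerns major outbreaks only. We also do not know whether the transmission tree alone, without the contacts between existing cases, determines $N$ early on every expander.

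## Appendix A. Proof of Theorem 3.3

**The networks.** Let $\kappa=7\sqrt g\le1$, $n_0=2m$ and $n_{j+1}=\lceil(1+\kappa)n_j\rceil$. The network $W^J$ has layers $0,\dots,J$ of sizes $n_0,\dots,n_J$. Two distinct people in layer $j$ have rate $1/(3n_j)$. A person in layer $j$ and a person in layer $j+1$ have rate $1/(3n_{j+1})$. All other rates are zero, so $d_v\le1$. The seed is in layer $0$.

**The spectral gap.** A function that is supported on one layer and sums to zero is an eigenvector of $L$ with eigenvalue at least $1/3$. The orthogonal complement of all such functions consists of the functions $f$ that take a constant value $f_j$ on each layer. For these,
$$\langle f,Lf\rangle=\frac13\sum_{j<J}n_j(f_{j+1}-f_j)^2 .$$
The growth of the layers gives
$$\sqrt{n_j}\,|f_j-f_J|\le\sum_{i=j}^{J-1}(1+\kappa)^{-(i-j)/2}\sqrt{n_i}\,|f_{i+1}-f_i| .$$
We have $\sum_{s\ge0}(1+\kappa)^{-s/2}\le4/\kappa$. If $f$ has mean zero, Young's convolution inequality therefore yields
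$$\|f\|^2\le\sum_jn_j(f_j-f_J)^2\le\frac{48}{\kappa^2}\langle f,Lf\rangle .$$
The gap is thus at least $\kappa^2/48\ge g$, for every $J$.

**Two indistinguishable sizes.** Take $J=\lceil36\log m\rceil$ and $J'=J+\lceil1/\kappa\rceil$. The sizes $N$ and $N'$ of $W^J$ and $W^{J'}$ satisfy $N'\ge2N$. Since $n_j+1/\kappa\le(1+\kappa)^j(2m+1/\kappa)$, they also satisfy $N'=O_g(m^{1+252\sqrt g})$. This is at most $m^{1+260\sqrt g}$ for large $m$.

People in layers below $J$ have the same contact rates in both networks. Give them the same marks. The two logs then agree until layer $J$ is reached.

Before time $t_m$, layer $0$ contains at least $m$ susceptible people. Each infectious member of that layer therefore infects other members at rate at least $1/6$. By thinning, the cases up to time $t_m$ contain a linear birth–death process with birth rate $1/6$ and death rate $\gamma\le1/12$. This process survives with probability at least $1/2$. On survival it grows at exponential rate $1/6-\gamma\ge1/12$. Thus, with $t=13\log m$,
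$$\Pr(t_m\le t)\ge\tfrac12-o(1).$$

Reaching layer $J$ by time $t$ requires a chain of $J$ successive contacts from the seed, through distinct people, within time $t$. The expected number of such chains is at most $t^J/J!\le(13e/36)^J$, which tends to zero.

So with probability at least $1/2-o(1)$, both diffusions reach $m$ cases and produce the same log $O_m$. No number has relative error below $1/3$ for both $N$ and $N'$. The estimator therefore fails on one of the two networks with probability at least $1/4-o(1)$. $\square$

## Appendix B. Proofs of Proposition 3.4 and Theorem 3.6

**Proof of Proposition 3.4.** The first claim is Lemma 4.4, applied from the $m$th case to the $\lceil\eta N\rceil$th with $s=(1-\alpha)\log N-\log\log N$.

In the Bass model, a set $S$ of $k\le N/2$ adopters produces the next adoption at rate at least
$$\langle\mathbf 1_S,L\mathbf 1_S\rangle\ge gk(1-k/N)\ge gk/2 .$$
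So $t_{\lceil N/2\rceil}$ is stochastically dominated by a sum of independent exponential variables. This sum has mean $(2/g)\log N+O(1)$ and bounded variance. Combining this with the first claim for $\eta=1/2$ proves the second. $\square$

**Proof of Theorem 3.6(a).** We may assume $m\le N$. Take $\delta=1$, $n=\lfloor am\rfloor$ and $\hat N_m=\hat c_1^{\,2}/\hat c_2$, where $\ell$ and $a$ are constants to be chosen. Set $\hat N_m=m$ if the ratio is undefined or the log is too short to compute it.

Now $\mu\le Kn^2/N$. If $(\ell^2+1/h)a\le1/2$, Lemma 4.1 gives $A\rho\ge hn/2$ and $A\rho^2\ge h^2n^2/(2N)$. By Lemmas 4.1 and 4.3,
$$\mathbb E\,\mathrm{Err}(\hat c_1,A\rho)\le\frac2h\Big(\theta+\frac\Gamma{\sqrt n}\Big),\qquad \mathbb E\,\mathrm{Err}(\hat c_2,A\rho^2)\le\frac2{h^2}\Big(\theta K+\frac{\Gamma\sqrt{KN}}n\Big).$$
Also $\mathrm{Err}(A,N)\le(\ell^2+1/h)a$. By Lemma 4.4, the log is too short with probability at most $2ae^{\ell+2}$.

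Choose first $\ell$ large, then $a$ small, and then $B$ large. This makes all four bounds as small as we wish. Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.6(b).** Until a contact lands on an existing case, the log on either network is that of a birth–death process with birth rate $1$ and death rate $\gamma$. This process survives with probability $1-\gamma$. On each network, one of the first $m-1$ contacts lands on an existing case with probability at most $m^2/N$.

The two diffusions can therefore be coupled to reach $m$ cases with identical logs, with probability at least $1-\gamma-2m^2/N$. On that event the estimator has relative error at least $1/3$ for one of the two sizes. $\square$

## Appendix C. Proof of Theorem 3.7

Write $\operatorname{av}(z)=N^{-1}\sum_vz_v$. Scalar functions and products act on vectors coordinatewise. Define
$$\psi(x)=1-e^{-x/\gamma},\qquad \Phi(z)=\psi(Wz),\qquad \zeta_R=\operatorname{av}(\Phi^R\mathbf 1_V).$$
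We show that the final fraction infected is close to $\zeta_R$ for a fixed $R$. We then estimate $\zeta_R$ from the log.

### C.1. The Size of a Major Outbreak

**Lemma C.1.** *For every $\eta\in(0,1)$ there is $R=R(g,\gamma,\eta)$ such that, along any sequence of networks as in Theorem 3.7,*
$$\Pr\big(Z\ge\eta N,\ |Z/N-\zeta_R|>\eta\big)\to0 .$$

*Proof.* In this proof we use the normalized norm $\|z\|^2=\operatorname{av}(z^2)$. The constants $c$ and $C$ depend only on $\gamma$.

*Step 1: an approximate fixed point.* The claim concerns only the law of $Z$, so we may use Sellke's construction. Give each person $u$ an independent threshold $E_u\sim\mathrm{Exp}(1)$. Infect $u$ when the time integral of $\sum_{v\text{ infectious}}w_{uv}$ reaches $E_u$. Let $F$ be the final set of cases, and put $\Lambda_u=\sum_{v\in F}w_{uv}T_v$. Apart from the seed, $u\in F$ exactly when $E_u\le\Lambda_u$.

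We claim that $z=1-e^{-\Lambda}$ satisfies
$$\|z-\Phi z\|\to0\quad\text{and}\quad Z/N-\operatorname{av}(z)\to0\quad\text{in probability.} \tag{8}$$

Reveal the thresholds, and then the infectious periods in order of infection. For each $u$, the sum $\sum_{k\le Z}w_{uv_k}(T_{v_k}-1/\gamma)$ is a sum of martingale differences. Hence
$$\mathbb E\|\Lambda-W\mathbf 1_F/\gamma\|^2\le\frac1{\gamma^2N}\sum_{u,v}w_{uv}^2\to0. \tag{9}$$

Fix $\kappa\in(0,1)$. Let $\mathcal E$ be the span of $\mathbf 1_V$ and the eigenvectors of $W$ whose eigenvalues exceed $\kappa$ in modulus. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. We have $\dim\mathcal E\le1+\kappa^{-2}\sum w_{uv}^2=o(N)$. The ball of radius $1/\gamma$ in $\mathcal E$ therefore has a $\kappa$-net $\mathcal M$ of size $e^{o(N)}$.

For $\lambda\in\mathcal M$, put $F(\lambda)=\{u:E_u\le\lambda_u\}$ and $z^\lambda=\mathbb E\mathbf 1_{F(\lambda)}=1-e^{-\max(\lambda,0)}$. With probability tending to one, every $\lambda\in\mathcal M$ satisfies
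$$\#\{u:|E_u-\lambda_u|\le\sqrt\kappa\}\le3\sqrt\kappa N,\qquad \|\Pi(\mathbf 1_{F(\lambda)}-z^\lambda)\|\le2\kappa. \tag{10}$$
Both bounds follow from Hoeffding's inequality and a union bound. For the second, take inner products with the $e^{o(N)}$ points of a $\frac12$-net of the unit sphere of $\mathcal E$. Each inner product exceeds $\kappa$ with probability at most $e^{-2\kappa^2N}$.

The vector $W\mathbf 1_F/\gamma$ has norm at most $1/\gamma$ and lies within $\kappa/\gamma$ of $\mathcal E$. By (9), with probability tending to one, some $\lambda\in\mathcal M$ has $\|\Lambda-\lambda\|\le C\kappa$. Then $\|z-z^\lambda\|\le C\kappa$.

The sets $F$ and $F(\lambda)$ can differ only at the seed, where $|\Lambda_u-\lambda_u|>\sqrt\kappa$, or where $|E_u-\lambda_u|\le\sqrt\kappa$. These are at most $C\sqrt\kappa N$ people. So (10) gives $\|\Pi(\mathbf 1_F-z)\|\le C\kappa^{1/4}$.

Now $\mathbf 1_V\in\mathcal E$, the operator $W$ has norm at most $1$, and $\|Wf\|\le\kappa\|f\|$ for $f\perp\mathcal E$. Hence both $|Z/N-\operatorname{av}(z)|$ and $\|W(\mathbf 1_F-z)\|$ are at most $C\kappa^{1/4}$. Since $\kappa$ is arbitrary, (8) follows from this and (9).

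*Step 2: comparison with the iterates.* Fix $R$, to be chosen below. The map $\Phi$ is monotone and Lipschitz on $[0,1]^V$. Replacing $z$ with $\Phi^Rz$ therefore preserves (8) and ensures that $z\le\Phi^R\mathbf 1_V$.

The iterates $\Phi^i\mathbf 1_V$ decrease. So for some $i<R$, the vector $z'=\Phi^i\mathbf 1_V$ satisfies
$$z\le\Phi^R\mathbf 1_V\le z',\qquad \Phi z'\le z',\qquad \operatorname{av}(z'-\Phi z')\le1/R .$$
Let $x=Wz$ and $x'=Wz'$, so that $0\le x\le x'\le1$. The symmetry of $W$ gives $\operatorname{av}(zx')=\operatorname{av}(z'x)$. Hence
$$\operatorname{av}\big(\psi(x)x'-\psi(x')x\big)\le1/R+o_P(1).$$
The function $\psi(t)/t=\int_0^{1/\gamma}e^{-st}\,ds$ has derivative at most $-c<0$ on $[0,1]$. Also $\psi(0)=0$ and $\psi$ is $1/\gamma$-Lipschitz. Therefore
$$\psi(x)x'-\psi(x')x\ge c\,xx'(x'-x)\ge c\gamma^3\psi(x)^2\big(\psi(x')-\psi(x)\big).$$
Since $\psi(x)=\Phi z$ and $\psi(x')=\Phi z'$, we obtain
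$$\operatorname{av}\big(z^2(z'-z)\big)\le C/R+o_P(1). \tag{11}$$

*Step 3: the gap makes $z$ positive at most people.* Let $P_0=I-L/2$. Since $\psi(t)\ge t/2$ on $[0,1]$, we have
$$P_0z\le z+Wz/2\le2z+|\Phi z-z| .$$
Iterating gives $P_0^jz\le2^jz+e_j$ for each fixed $j$, where $\|e_j\|=o_P(1)$. The spectral gap gives $\|P_0^jz-\operatorname{av}(z)\mathbf 1_V\|\le(1-g/2)^j$.

Choose $j$ with $(1-g/2)^{2j}\le\eta^3/16$. On the event $Z\ge\eta N$ we have $\operatorname{av}(z)\ge\eta-o_P(1)$. By Chebyshev's inequality, $P_0^jz\ge\eta/2$ outside a fraction $\eta/4+o_P(1)$ of the people. Hence $z\ge s_0:=2^{-j}\eta/4$ outside a fraction $\eta/4+o_P(1)$. On this event, (11) gives
$$0\le\zeta_R-\operatorname{av}(z)\le\operatorname{av}(z'-z)\le\frac\eta4+\frac C{Rs_0^2}+o_P(1).$$
The number $s_0$ depends only on $g$ and $\eta$. Taking $R\ge4C/(\eta s_0^2)$ and using (8) completes the proof. $\square$

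### C.2. Estimating Averages over the Whole Network

For a pattern $\pi$ with $r$ edges, put
$$f_\pi(v)=\sum_{x:\,x_0=v}w(x)\in[0,1],\qquad \tau_\pi=\operatorname{av}(f_\pi).$$

**Lemma C.2.** *Fix $\pi$ and $\eta>0$. In either case of Theorem 3.7, there is an estimator $\hat\tau_\pi$ based on $O_m$ such that*
$$\limsup\Pr\big(Z\ge m,\ |\hat\tau_\pi-\tau_\pi|>\eta\big)\le\eta .$$

*Proof.* We return to the notation and the unnormalized norm of Section 4, and assume $m\le N$. Implied constants may depend on $g$ and $r$.

Let $f$ be the vector on $V\setminus S_n$ defined like $f_\pi$, but using only tuples with no entry in $S_n$. By (3),
$$0\le N\tau_\pi-\langle\mathbf 1,f\rangle\le(r+1)n. \tag{12}$$

Consider a path of $j$ edges weighted by $P$, with the pattern $\pi$ attached at its end and weighted by $W$. The assignments of people to the $j+r+1$ nodes of this tree have total weight $N\tau_\pi$. Those that meet $S_n$ have total weight
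$$H^\pi_j=N\tau_\pi-\langle\mathbf 1,Q^jf\rangle .$$
Group the latter by the smallest $k$ for which $v_k$ occurs, and by the first node, in a fixed order, at which it occurs. Earlier nodes then lie outside $S_k$, and later nodes lie outside $S_{k-1}$.

Using symmetry, root the tree at that node and expand each $P$-edge by (7). This writes $H_j^\pi$ as a combination of admissible sums with at most $j+r$ edges. The coefficients are known, since $\gamma$ is known. Their absolute values sum to at most $(j+r+1)2^j\sigma^{-r}$.

Now put
$$c^\pi=\sum_{j=0}^\ell q_j(H^\pi_{j+1}-H^\pi_j)=\langle b,q(Q)f\rangle .$$
Lemma 4.2 with $\mu_0=n$ gives an estimate $\hat c^\pi$ with root mean square error $O(\Gamma\sqrt n)$. It is computable from the log up to time $t_n+(\ell+r+2)\delta$.

We have $\langle b,\phi\rangle=\rho\langle\mathbf 1,\phi\rangle$ and $\|b\|\|f\|\le\sqrt{\mu N}$. The spectral expansion therefore gives
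$$\big|c^\pi-\rho\,q(1-\rho)\langle\mathbf 1-\chi,f\rangle\big|\le\theta\sqrt{\mu N}.$$
When $A\ge N/2$, dividing by $A\rho$ and using (2) and (12) yields
$$\frac{c^\pi}{A\rho}=\tau_\pi+O\Big(\sqrt{\frac nN}+\frac{\theta\sqrt{\mu N}}n\Big).$$

Set $\hat\tau_\pi=\hat c^\pi/\hat c_1$, or $0$ if this cannot be computed. By Lemmas 4.1, 4.3 and 4.4, it suffices to make each of the following quantities small:
$$\frac{\ell^2n}N,\qquad \theta,\qquad \frac{\theta\sqrt{\mu N}}n,\qquad \frac\Gamma{\sqrt n},\qquad \frac{n\,e^{(\ell+r+2)\delta}}m .$$
In case (i), the parameters of Section 4.4 make all five tend to zero. In particular, the third is at most $\theta\sqrt{N/n}=O(m^{-3\epsilon})$. In case (ii), the third is at most $\theta\sqrt K$. Take $\delta=1$ and $n=\lfloor am\rfloor$, choosing first the constant $\ell$ large and then $a$ small. $\square$

### C.3. Completion of the Proof

Let $\eta'=\eta^2/10$, and take $R=R(g,\gamma,\eta')$ from Lemma C.1. Approximate $\psi$ uniformly on $[0,1]$ by a Bernstein polynomial $\tilde\psi$, which maps $[0,1]$ into itself. Put $\tilde\Phi(z)=\tilde\psi(Wz)$. Then
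$$\|\tilde\Phi^R\mathbf 1_V-\Phi^R\mathbf 1_V\|_\infty\le\|\tilde\psi-\psi\|_\infty\sum_{i<R}\gamma^{-i}.$$
We choose $\tilde\psi$ so that the right side is at most $\eta'$.

The linear span of the functions $f_\pi$ contains the constants. It is closed under products, by joining two trees at their roots. It is closed under multiplication by $W$, by adding a new root. Hence $\operatorname{av}(\tilde\Phi^R\mathbf 1_V)$ is a finite linear combination of the numbers $\tau_\pi$, with coefficients that do not depend on the network.

Apply Lemma C.2 to each of these finitely many patterns, with sufficient accuracy, to obtain an estimate $\hat\zeta$ of this combination. Take $\hat N_m$ from Theorem 3.2 in case (i) and from Theorem 3.6 in case (ii). On the event $Z\ge\max\{m,\eta N\}$, outside an event of probability at most $\eta+o(1)$, we then have
$$|\hat\zeta-Z/N|\le3\eta',\qquad \mathrm{Err}(\hat N_m,N)\le\eta' .$$
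The forecast $\hat Z_m=\hat N_m\hat\zeta$ therefore satisfies $|\hat Z_m-Z|\le5\eta'N\le\eta Z$. $\square$
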